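# Sharp Limits of the Linear Synchronization Condition in Unweighted Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler, Chertkov and Bullo proposed the linear test $\|L^\dagger\omega\|_{\mathcal E,\infty}<1$ for synchronization of oscillator networks. They concluded from simulations that it is correct for almost all networks, and conjectured that the right constant is always close to one. Here we study the largest constant that works for all frequency vectors at once on the random graph $G(n,p)$, with unit couplings, $np\ge(1+\varepsilon)\log n$ and $n\to\infty$. If $p\gg n^{-1/2}$, every fixed constant below one guarantees a unique stable synchronized state. If $p\ll n^{-1/2}$, the constant $0.983$ does not guarantee any stable state. For phase-cohesive synchronization we find the exact limit of the best constant for every fixed $p\in[1/2,1)$, and for $np=n^\alpha$ with $0<\alpha<1$ and $1/\alpha$ not an integer. For almost all graphs the limit is about $0.99915$: close to one, but not equal to it. For $np=n^{o(1)}$ the limit is zero, for stable as well as for cohesive synchronization.

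---

A network of phase oscillators synchronizes when its couplings can absorb the differences between its natural frequencies. The standard description is the Kuramoto model on a connected graph $G=(\mathcal V,\mathcal E)$ with $n$ nodes. With unit couplings it reads

$$\dot\theta_i=\omega_i-\sum_{j\sim i}\sin(\theta_i-\theta_j),\qquad \sum_i\omega_i=0. \tag{1}$$

Synchronized states are the equilibria of (1), counted up to a common rotation. They are also the operating points of a lossless power network with identical lines and injections $\omega$.

An equilibrium is *cohesive* if the phase distance on every edge is less than $\pi/2$. Its stability is governed by the form

$$Q_\theta(\xi)=\sum_{\{i,j\}\in\mathcal E}\cos(\theta_i-\theta_j)(\xi_i-\xi_j)^2 .$$

We call the equilibrium *stable* if $Q_\theta(\xi)>0$ for every nonconstant $\xi$, and *weakly stable* if $Q_\theta\ge0$. Cohesive equilibria are stable. An equilibrium that is not weakly stable is linearly unstable.

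## Review of Synchronization Conditions

Let $L$ be the Laplacian of $G$, and put $\|x\|_{\mathcal E,\infty}=\max_{\{i,j\}\in\mathcal E}|x_i-x_j|$. Dörfler, Chertkov and Bullo [1] proposed that $\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma$ should give an equilibrium whose edge distances are at most $\gamma<\pi/2$. They established this for trees, complete graphs (see also [2]) and cycles of length at most four, and discussed exceptions on longer cycles. In their Monte Carlo study on Erdős–Rényi and other random graphs, it held in $99.97\%$ of the samples. They inferred that the condition holds for almost all topologies and parameters, and conjectured that its exact constant is always positive and close to one.

Later rigorous results modify the test. Jafarpour and Bullo [3] proved it with a smaller threshold that depends on a cutset projection and is conservative already for complete graphs. Higher-order corrections appear in [4], and error bounds computed from a given $\omega$ appear in [5, 6]. Ling [7] treated graphs of very large minimum degree. Bramburger and Holzer [8] studied the critical coupling of random graphs with frequencies sampled from a fixed law. For identical oscillators, $G(n,p)$ synchronizes globally down to the connectivity threshold [9, 10, 11].

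To our knowledge, none of these works determines the best constant of the linear test on a random graph.

## Optimal Synchronization Constants

For a connected graph define

$$
\begin{aligned}
c_{\rm coh}(G)&=\inf\{\|L^\dagger\omega\|_{\mathcal E,\infty}:\ (1)\text{ has no cohesive equilibrium}\},\\
c_{\rm stab}(G)&=\inf\{\|L^\dagger\omega\|_{\mathcal E,\infty}:\ (1)\text{ has no stable equilibrium}\}.
\end{aligned}
$$

These are the largest constants for which the test is correct on $G$. We have $c_{\rm coh}\le c_{\rm stab}\le1$. Indeed, $\omega=cL\mathbf 1_{\{s\}}$ with $c>1$ has $\omega_s>\deg_s$ and admits no equilibrium.

From now on $G=G(n,p)$, with $np\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$. We write $a\ll b$ for $a/b\to0$. Statements hold with probability tending to one, and limits are in probability.

> **Stability threshold.** Suppose $p\gg n^{-1/2}$ and fix $c<1$. Then every $\omega$ with $\|L^\dagger\omega\|_{\mathcal E,\infty}\le c$ has exactly one stable equilibrium, so $c_{\rm stab}(G)\to1$. If $p\ll n^{-1/2}$, then $c_{\rm stab}(G)\le0.983$.

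Cohesiveness requires more. For fixed $p\in(0,1)$ put $q=1-p$. Let $\beta,\delta>0$ be the unique solution with $\beta+\delta\le\pi/2$ of

$$(1-q^2)\sin\delta+2q^2\sin\tfrac\delta2=\cos\beta,\qquad p\sin\beta+q\sin(\beta+\delta)=q\cos\beta, \tag{2}$$

and set $c^*(p)=\cos\beta<1$.

> **Dense networks.** For fixed $p\in[1/2,1)$ we have $c_{\rm coh}(G)\to c^*(p)$. For a uniformly random graph on $n$ nodes, the limit is $c^*(1/2)\approx0.99915$. The upper bound $c_{\rm coh}(G)\le c^*(p)+o(1)$ holds for every fixed $p\in(0,1)$.

For an integer $D\ge2$, let $c_D\in(0,1)$ be the solution of $\Gamma_D(c)=\pi/2$, where

$$\Gamma_D(c)=\max_{1\le k\le D}\Big[k\arcsin c-(2D-k)\arcsin\frac{(k-1)c}{2D-k}\Big] \tag{3}$$

and $k$ is an integer.

> **Sparse networks.** If $(np)^{D-1}\ll n\ll(np)^D$ for a fixed $D\ge2$, then $c_{\rm coh}(G)\to c_D$. If $np=n^{o(1)}$, then both $c_{\rm coh}(G)$ and $c_{\rm stab}(G)$ tend to zero.

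Table 1 lists numerical values. Complete statements and proofs are in the supplementary information (SI).

| Density | Limit of $c_{\rm coh}$ | $c_{\rm stab}$ |
|---|---|---|
| $p=3/4$ | $0.99998$ | $\to1$ |
| $p=1/2$ | $0.99915$ | $\to1$ |
| $n^{-1/2}\ll p\ll1$ | $(5/2-\sqrt2)^{-1/2}\approx0.9597$ | $\to1$ |
| $n^{-2/3}\ll p\ll n^{-1/2}$ | $0.9289$ | $\le0.983$ |
| $n^{-3/4}\ll p\ll n^{-2/3}$ | $0.9104$ | $\le0.983$ |
| $np=n^{o(1)}$ | $0$ | $\to0$ |

*Table 1. Best constants in the linear test. Limits are rounded.*

**Mean-field perspective:** Whatever the frequencies, most nodes of a dense random graph see almost the same phase distribution among their neighbors. These nodes behave as in a complete graph. For $p\gg n^{-1/2}$, the exceptional nodes are too few to dominate any neighborhood. This is why a stable state exists.

**Cycle perspective:** An edge between two exceptional nodes closes a cycle through the mean field. In the sparse regime indexed by $D$, this cycle has length $2D+1$. The errors $\arcsin x-x$ accumulate around it, as in the cycle examples of [1]. In a dense graph, the common neighbors of the two nodes reduce this effect but do not remove it.

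## Discussion and Conclusions

On almost all unweighted graphs, the condition $\|L^\dagger\omega\|_{\mathcal E,\infty}<1$ guarantees a cohesive state for every frequency vector once its constant is lowered by about $0.085\%$. No smaller correction suffices. On sparse random graphs, no positive constant works at all densities, even if only stability is required.

The frequencies in our examples depend on the graph, so they do not contradict the sampling experiments of [1]. The positive results cover all frequencies and hence every sampling law.

Several cases remain open. For fixed $p<1/2$ we prove only $c_2-o(1)\le c_{\rm coh}\le c^*(p)+o(1)$. We do not find the limits in the windows $(np)^D\asymp n$. In the regimes $D\ge3$ we only bound $c_{\rm stab}$, with a ratio between the bounds that tends to $2^{1/3}$ as $D\to\infty$. Weighted, geometric and small-world networks are not treated.

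---

# Supplementary Information

## 1. Introduction

Section 2 collects the properties of random graphs that we use. Section 3 analyzes weakly stable equilibria and proves existence and uniqueness for $p\gg n^{-1/2}$. Sections 4 and 5 treat dense and sparse networks.

### 1.1 Preliminaries and Notation

*Random walks.* Let $P$ be the transition matrix of the simple random walk on $G$, and $\mu$ its stationary law. We write $\mu(f)$ for the mean of $f$, $\|f\|$ for its norm in $L^2(\mu)$, and $\operatorname{osc}f=\max f-\min f$.

*Potentials.* A *potential* of $\omega$ is a vector $u$ with $Lu=\omega$. Thus $\|u\|_{\mathcal E,\infty}=\|L^\dagger\omega\|_{\mathcal E,\infty}$. The equilibrium equations are

$$u_i-(Pu)_i=\sum_jP_{ij}\sin(\theta_i-\theta_j). \tag{S1}$$

Testing $Q_\theta$ on the indicator of a node shows that weakly stable equilibria satisfy

$$\sum_jP_{ij}\cos(\theta_i-\theta_j)\ge0. \tag{S2}$$

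*Trigonometry.* We use the identity

$$\sin x+\sin y+\sin z-\sin(x+y+z)=4\sin\tfrac{x+y}2\sin\tfrac{y+z}2\sin\tfrac{z+x}2 \tag{S3}$$

and the function

$$\kappa(x,m,y)=\sin(y-m)+\sin(m-x)-\sin(y-x)=4\sin\tfrac{y-m}2\sin\tfrac{m-x}2\sin\tfrac{y-x}2. \tag{S4}$$

This function changes sign when two arguments are exchanged. It is nonnegative for $x\le m\le y\le x+\pi$. The *mean field* of a probability measure $M$ is $h(x)=\int\sin(x-m)\,M(dm)$. It satisfies

$$h(y)-h(x)=\sin(y-x)+\int\kappa(x,m,y)\,M(dm). \tag{S5}$$

**Lemma 1 (Loss of cohesiveness).** *If $\omega$ has no cohesive equilibrium, then for some $\tau\in(0,1]$ the vector $\tau\omega$ has an equilibrium $\theta\in\mathbb R^n$ with $\|\theta\|_{\mathcal E,\infty}=\pi/2$. This equilibrium is weakly stable.*

**Proof.** Consider the set of $\tau\in[0,1]$ for which $\tau\omega$ has a real equilibrium with $\|\theta\|_{\mathcal E,\infty}<\pi/2$. It contains $0$ and omits $1$. It is relatively open by the implicit function theorem, so it omits its supremum. Normalize $\theta_1=0$ and take a limit of equilibria as $\tau$ approaches the supremum. All cosines in $Q_\theta$ are nonnegative at the limit. ∎

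## 2. The Random Network Model

Put $d=np$. For an integer $R\ge1$, call a walk with $R+2$ edges *clean* if its nodes are distinct and every path of length at most $R$ between two of its nodes is a subpath of the walk.

**Lemma 2 (Properties of random graphs).** *Let $d\ge(1+\varepsilon)\log n$. There is a constant $C_0$ such that, with probability tending to one, $G$ is connected and the following statements hold.*

- **(H1)** *All degrees lie in $[d/C_0,C_0d]$.*
- **(H2)** *$\|Pf-\mu(f)\|\le\lambda\|f-\mu(f)\|$ for all $f$, where $\lambda=C_0/\sqrt d$.*
- **(H3)** *If $p$ is fixed, then uniformly over triples of distinct nodes, the number of nodes adjacent to $a$ specified members of the triple and to no other member is $p^aq^{3-a}n+o(n)$.*
- **(H4)** *If $R$ is fixed and $d^R\ll n$, there is an edge $\{s,t\}$ with the following property. For the random walk $X$ started at $s$, the walk $(t,X_0,\dots,X_{R+1})$ is clean with probability $1-o(1)$. The same holds with $s$ and $t$ exchanged.*

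**Proof.** Connectivity is classical, and (H1) and (H3) follow from Chernoff bounds. Theorem 1.1 of [14] states that, for $p\ge(\frac12+\varepsilon)\log n/n$, all nontrivial normalized Laplacian eigenvalues of the giant component are within $O(d^{-1/2})$ of $1$ with probability tending to one. This gives (H2).

For (H4), count walks with $R+2$ edges. By (H1), only $O(nd^{R+1})$ of them repeat a node. Any other walk that is not clean has a shortcut of length at most $R$ that shares only its two endpoints with the walk. The expected number of such walks is $O(nd^{R+2}\cdot d^R/n)$. By Markov's inequality, only $o(nd^{R+2})$ walks are not clean, with probability tending to one.

Given its first edge, each walk has probability $O(d^{-R-1})$. Averaging over the at least $nd/(2C_0)$ edges gives (H4). ∎

It now suffices to argue deterministically, for an arbitrary sequence of graphs with these properties. We suppress the index $n$ and pass to subsequences freely.

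By (H1), every $\mu_i$ has order $1/n$. Hence (H2) gives, for fixed $k$ and every node $s$,

$$|(P^kf)_s-\mu(f)|=O\big(\sqrt{n/d^k}\big)\,\|f-\mu(f)\|. \tag{S6}$$

In particular, for every set $U$ of nodes,

$$P^k(s,U)=O\Big(|U|/n+\sqrt{|U|/d^k}\Big). \tag{S7}$$

Suppose $d^D\gg n$. Then (S6) gives $\operatorname{osc}P^Df=o(1)\operatorname{osc}f$. Since $f=P^Df+\sum_{k<D}P^k(f-Pf)$, we obtain

$$\operatorname{osc}f\le(2D+o(1))\,\|f-Pf\|_\infty. \tag{S8}$$

## 3. Mathematical Analysis of Weakly Stable Equilibria

### 3.1 A Mean-Square Estimate

The next lemma adapts an argument for identical oscillators; see [9, 10] and Lemmas 2.1 and 2.3 of [11].

**Lemma 3 (Coherence).** *Let $\theta$ be a weakly stable equilibrium and $u$ any potential of $\omega$. Put $z=e^{\mathrm i\theta}$, and rotate $\theta$ so that $r=\mu(z)\ge0$. For large $n$,*

$$r^2\ge\tfrac12-2\lambda,\qquad \|z-1\|\le8\|u\|.$$

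**Proof.** Let $\Delta$ be the phase difference on a uniformly random edge. The inequality $Q_\theta(\cos\theta)+Q_\theta(\sin\theta)\ge0$ says that

$$\mathbb E\cos\Delta\ge\mathbb E\cos^2\Delta=\tfrac12+\tfrac12\mathbb E\cos2\Delta.$$

By (H2), $\mathbb E\cos\Delta\le r^2+\lambda$ and $\mathbb E\cos2\Delta\ge-\lambda$. The first bound follows.

Put $w=Pz-r$ and $f=u-Pu$. Then $\|w\|\le\lambda\|z-1\|$ and $\|f\|\le2\|u\|$. Equations (S1) and (S2) give

$$r|\sin\theta_i|\le|f_i|+|w_i|,\qquad r\cos\theta_i\ge-|w_i|.$$

Since $|e^{\mathrm ix}-1|\le2|\sin x|+2\max(0,-\cos x)$, we get $(r-4\lambda)\|z-1\|\le4\|u\|$. For large $n$ we have $r-4\lambda\ge1/2$. ∎

### 3.2 The Mean-Field Limit

Assume $d^D\gg n$, and fix $c=\sin\gamma$ with $0<\gamma<\pi/2$. Consider weakly stable equilibria $\theta$ whose potentials satisfy $\|u\|_{\mathcal E,\infty}\le c$ and $\mu(u)=0$. Represent the phases by uniformly bounded real vectors. The potentials are uniformly bounded by (S8). The real equilibria of Lemma 1 also have bounded oscillation by (S8), and for them we keep the real representation.

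Along a subsequence, the law of $(\theta_i,u_i)$ under $\mu$ converges weakly to a law $\widehat M$. Let $M$ be its first marginal and $h$ the mean field of $M$.

Choose a dense sequence $f_1,f_2,\dots$ of continuous functions on a compact box containing all pairs $(\theta_i,u_i)$, and regard these as functions of the node. Call $i$ *$k$-typical* if $|(Pf_l)_i-\mu(f_l)|\le1/k$ for all $l\le k$. For fixed $k$, (H2) and Chebyshev's inequality show that only $O(n/d)$ nodes are not $k$-typical.

Let $k=k_n$ tend to infinity slowly, and call the $k_n$-typical nodes *typical*. By (S7), we can arrange that

$$\max_sP^{D-1}(s,\{\text{nodes that are not typical}\})\to0. \tag{S9}$$

By stationarity, the typical nodes then have $\mu$-measure $1-o(1)$.

The law of $(\theta_j,u_j)$ over the neighbors of a typical node tends to $\widehat M$. So (S1) gives

$$u_i=h(\theta_i)+o(1)\quad\text{uniformly over typical nodes}. \tag{S10}$$

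Thus $\widehat M$ is the image of $M$ under $y\mapsto(y,h(y))$.

Let $\mathcal T$ be the set of subsequential limits of phases of typical nodes. It contains $\operatorname{supp}M$. For each $y\in\operatorname{supp}M$, a typical node has a neighbor whose pair $(\theta_j,u_j)$ tends to $(y,h(y))$. Therefore

$$|h(x)-h(y)|\le c\qquad(x\in\mathcal T,\ y\in\operatorname{supp}M). \tag{S11}$$

**Lemma 4 (Phase distances in the limit).** *In this setting the following statements hold, with distances measured on the circle.*

1. ***Typical nodes:*** *Every $x\in\mathcal T$ is within $\gamma$ of every point of $\operatorname{supp}M$.*
2. ***Arbitrary nodes:*** *Let $D=2$. Let $s$ be any sequence of nodes such that $\theta_s\to x_0$ and the phase distribution of the neighbors of $s$ tends to $\nu$. Then $x_0$ is within $\gamma$ of every point of $\operatorname{supp}\nu$.*

*If $\|\theta\|_{\mathcal E,\infty}\le\pi/2$, both statements also hold for distances on the real line.*

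**Proof.** Work modulo $2\pi$. By Lemma 3 we may rotate so that $\int e^{\mathrm iy}M(dy)=r>0$. Then $h=r\sin$, and (S2) gives $\mathcal T\subset[-\pi/2,\pi/2]$.

*Statement 1):* Let $[a,b]$ be the convex hull of $\operatorname{supp}M\cup\{x\}$. By (S5) and (S11),

$$\sin(b-a)\le r(\sin b-\sin a)\le c. \tag{S12}$$

It therefore suffices to exclude $b-a>\pi/2$.

In that case, choose $\rho\in(0,1)$ so that $\phi(y)=\arcsin(\rho\sin y)$ satisfies $\phi(b)-\phi(a)=\pi/2$. The image of $M$ under $\phi$ has mean field $r'\sin$, where $r'=\int\cos\phi\,dM$. Applying (S5) to this image gives

$$\rho r'(\sin b-\sin a)\ge1. \tag{S13}$$

By (H2), the pair of phases on a random oriented edge has limiting law $M\otimes M$. Hence $Q_\theta\ge0$ implies, for every continuous function $\xi$ on the circle,

$$r\int\xi^2\cos y\,dM\ \ge\ \Big|\int\xi e^{\mathrm iy}\,dM\Big|^2\ \ge\ \Big(\int\xi\sin y\,dM\Big)^2 .$$

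This is the stability inequality of the complete graph; compare [12, 13].

Take $\xi=\sin y/(\cos y+\cos\phi(y))$ on $[-\pi/2,\pi/2]$, and put $I=\int\xi\sin y\,dM$. Since $\cos\phi\ge\cos y$, we have $\xi^2\cos y\le\frac12\xi\sin y$. Thus $I\le r/2$. Since $\cos^2\phi-\cos^2y=(1-\rho^2)\sin^2y$, we also have $r'-r=(1-\rho^2)I$. It follows that

$$\rho r'\le r\rho(3-\rho^2)/2\le r.$$

Now (S13) contradicts (S12).

*Statement 2):* By (S9), $\operatorname{supp}\nu\subset\mathcal T$. Let $[a,b]$ now be the convex hull of $\operatorname{supp}\nu$. Statement 1) gives $b-a\le2\gamma$. We may assume $u_s\to u_0$. Define

$$F(x)=\int[\sin(x-y)+h(y)]\,\nu(dy).$$

From (S1), (S2), (S10) and $\|u\|_{\mathcal E,\infty}\le c$ we obtain

$$F(x_0)=u_0,\qquad F'(x_0)\ge0,\qquad h(b)-c\le u_0\le h(a)+c.$$

Moreover,

$$F(a+\gamma)-h(a)=\iint[\sin(a+\gamma-y)+\sin(y-m)+\sin(m-a)]\,\nu(dy)M(dm).$$

The three angles lie in $[-\gamma,\gamma]$ and sum to $\gamma$. Their pairwise sums therefore lie in $[0,2\gamma]$, and (S3) gives $F(a+\gamma)\ge h(a)+c$. Symmetrically, $F(b-\gamma)\le h(b)-c$.

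Hence $F(x_1)=u_0$ for some $x_1\in[b-\gamma,a+\gamma]$, and $F'(x_1)\ge\cos\gamma>0$. The function $F$ is a constant plus a sinusoid. At the only other point of the circle where it equals $u_0$, its derivative is negative. So $x_0=x_1$.

Finally, each pair of phases in the two statements is a limit of pairs of adjacent phases. If $\|\theta\|_{\mathcal E,\infty}\le\pi/2$, their real and circular distances agree. ∎

### 3.3 Existence and Uniqueness

**Theorem 1 (Stable synchronization).** *Let $p\gg n^{-1/2}$ and fix $0<\gamma<\gamma'<\pi/2$. With probability tending to one, the following statements hold for all $\omega$ with $\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma$.*

1. *There is exactly one weakly stable equilibrium, and it is stable.*
2. *At this equilibrium, each node has only $o(np)$ incident edges with phase distance above $\gamma'$, uniformly in the node and in $\omega$.*

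**Proof.** Here $d^2\gg n$. Statement 2) holds uniformly over all weakly stable equilibria, since a violating sequence would contradict Lemma 4 along a subsequence.

Call the edges with distance above $\gamma'$ bad. If $\mu(\xi)=0$, then (H1), (H2) and statement 2) give

$$Q_\theta(\xi)\ge\cos\gamma'\sum_{\mathcal E}(\xi_i-\xi_j)^2-2\sum_{\rm bad}(\xi_i-\xi_j)^2\ge(\cos\gamma'-o(1))\sum_i\deg_i\xi_i^2 .$$

Thus, for large $n$, every weakly stable equilibrium of every admissible $\omega$ is stable.

Consider the pairs $(\tau,\theta)$ with $\tau\in[0,1]$ and $\theta$ a weakly stable equilibrium of $\tau\omega$, modulo rotation. They form a compact set. By the implicit function theorem, its projection to $[0,1]$ is a local homeomorphism. The number of weakly stable equilibria is therefore independent of $\tau$. At $\tau=0$ it is one, by Lemma 3 with $u=0$. ∎

## 4. Synchronization Assessment for Dense Networks

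We first check that (2) has a unique solution. Write

$$H(\delta)=(1-q^2)\sin\delta+2q^2\sin(\delta/2).$$

On $[0,\pi/2]$ we have $H\ge\sin$, $H'\ge\cos$ and $H'>0$. So $H(\delta)=\cos\beta$ determines $\delta\in[0,\pi/2-\beta]$ for each $\beta\in[0,\pi/2]$, and $d\delta/d\beta\ge-1$. Hence $p\sin\beta+q\sin(\beta+\delta)-q\cos\beta$ is strictly increasing in $\beta$. It is negative at $0$, because $H(\pi/2)>1$, and positive at $\pi/2$.

**Theorem 2 (Optimal constant for dense networks).** *Fix $p\in(0,1)$. With probability tending to one, the following statements hold.*

1. ***Example:*** *$c_{\rm coh}(G)\le c^*(p)+o(1)$.*
2. ***Sufficiency:*** *If $p\ge1/2$, then $c_{\rm coh}(G)\ge c^*(p)-o(1)$.*

**Proof.** Let $(\beta,\delta)$ solve (2). Put $\gamma=\pi/2-\beta$ and $c=c^*(p)=\sin\gamma$.

*Statement 1):* Choose an edge $\{s,t\}$ and set $\theta_t=0$ and $\theta_s=\pi/2$. For the other nodes set

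$$\theta_i=\begin{cases}\gamma,&i\sim t,\\ \gamma-\delta,&i\sim s,\ i\not\sim t,\\ \gamma-\delta/2,&\text{otherwise.}\end{cases}$$

Define $\omega$ so that $\theta$ is an equilibrium. All phases lie in $[0,\pi/2]$, so $\theta$ is weakly stable. It is not cohesive.

The three classes have limiting masses $p$, $pq$ and $q^2$. Let $M$ be the resulting law and $h$ its mean field. Then $\int h\,dM=0$, the function $h$ increases on $[\gamma-\delta,\gamma]$, and $h(\gamma)-h(\gamma-\delta)=H(\delta)=c$. Define

$$\tilde u_s=h(\gamma),\qquad\tilde u_t=h(\gamma)-c,\qquad\tilde u_i=h(\theta_i)\quad(i\ne s,t).$$

This vector has oscillation $c$. By (H3), it satisfies (S1) up to a uniform error $o(1)$:

- At $i\ne s,t$, both sides equal $h(\theta_i)+o(1)$.
- At $t$, both sides tend to $-c$.
- At $s$, the two sides tend to $qc$ and $p\sin\beta+q\sin(\beta+\delta)$, which agree by (2).

Applying (S8) to $L^\dagger\omega-\tilde u$ gives $\|L^\dagger\omega\|_{\mathcal E,\infty}\le c+o(1)$. By Theorem 1, $\theta$ is the only weakly stable equilibrium. Hence there is no cohesive one.

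*Statement 2):* Suppose $c_{\rm coh}(G)<c'<c$ along a subsequence. Lemma 1 gives equilibria with $\|\theta\|_{\mathcal E,\infty}=\pi/2$ and $\|u\|_{\mathcal E,\infty}\le c'$. After a rotation, some edge $\{s,t\}$ has $\theta_t=0$ and $\theta_s=\pi/2$. Pass to the limit of Section 3.2, with $u_s-u_t\to W\le c'$. We show that $W\ge c$.

*Step 1: four classes of nodes.* Divide the other nodes into those adjacent to both $s$ and $t$, to $s$ only, to $t$ only, and to neither. Let $C,S,T,N$ be independent random variables with the limiting phase laws of these classes. By (H3), $M$ is the mixture of their laws with weights $p^2,pq,pq,q^2$.

Let $[a,b]$ be the convex hull of $\operatorname{supp}M$, and put $\sigma=b-a$. Lemma 4 gives, almost surely,

$$\sigma\le\gamma,\qquad \beta\le C\le\gamma,\qquad 0\le S-\beta\le2\gamma,\qquad0\le\gamma-T\le2\gamma. \tag{S14}$$

Subtracting the equations (S1) at $s$ and $t$ and using (S10), we find

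$$W=p\,\mathbb E[\cos C+\sin C]+q\,\mathbb E[\cos S+\sin T+h(S)-h(T)].$$

Expand $h(T)-h(S)$ by (S5). The terms in which $m$ is an independent copy of $S$ or $T$ have mean zero, by antisymmetry of $\kappa$. With $\ell=T-S\in[-\sigma,\sigma]$, this gives

$$W=p\,\mathbb E[\cos C+\sin C]+q\,\mathbb E\big[\cos S+\sin T-\sin\ell-p^2\kappa(S,C,T)-q^2\kappa(S,N,T)\big]. \tag{S15}$$

*Step 2: the nodes adjacent to neither endpoint.* On $[a,b]$ put $g(m)=\kappa(a,m,b)$. Then $0\le g\le2\sin(\sigma/2)-\sin\sigma$. By the product formula (S4), the value of $|\kappa|$ at any three points of $[a,b]$ is at most the value of $g$ at their median.

Because $p\ge1/2$, we have $q^2\le pq$. With (S5) and (S11), this yields

$$q^2\mathbb E\kappa(S,N,T)\le q^2\mathbb E[g(S)+g(N)+g(T)]\le\int g\,dM\le c-\sin\sigma.$$

The left side is also at most $q^2\max g=H(\sigma)-\sin\sigma$. Thus

$$q^2\mathbb E\kappa(S,N,T)\le\min\{c,H(\sigma)\}-\sin\sigma. \tag{S16}$$

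*Step 3: the common neighbors.* Define

$$
\begin{aligned}
e_1&=\cos C+\sin C-c-\sin\beta&&=2\sqrt2\,\sin\tfrac{C-\beta}2\sin\tfrac{\gamma-C}2,\\
e_2&=\cos S+\sin T-c-\sin(\ell+\beta)&&=4\sin\tfrac{\gamma-T}2\sin\tfrac{\pi/2+\ell}2\sin\tfrac{S-\beta}2,\\
e_3&=\sin(\ell+\beta)-\sin\ell-\sin(\sigma+\beta)+\sin\sigma&&=4\sin\tfrac\beta2\sin\tfrac{\sigma+\ell+\beta}2\sin\tfrac{\sigma-\ell}2.
\end{aligned}
$$

By (S14), all half-angles on the right lie in $[0,\pi/2]$, so $e_1,e_2,e_3\ge0$. We claim that

$$\kappa(S,C,T)\le e_1+e_2+e_3. \tag{S17}$$

The left side is positive only in three orders.

If $S<C<T$, all three points lie in $[\beta,\gamma]$. Then (S4) and $\sin\frac{T-S}2\le1/\sqrt2$ give $\kappa(S,C,T)\le e_1$.

If $C<T<S$, then $S-C\le\gamma$ implies $S-T\le(C-\beta)+(\gamma-T)+\beta$. By (S4) and subadditivity of the sine,

$$\kappa(S,C,T)\le4\Big(\sin\tfrac{C-\beta}2+\sin\tfrac{\gamma-T}2+\sin\tfrac\beta2\Big)\sin\tfrac{T-C}2\sin\tfrac{S-C}2.$$

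In this order $\ell<0$ and $T-C=\ell+(S-C)\le\ell+\sigma$. Hence

$$T-C\le\min\{\gamma-C,\ \tfrac\pi2+\ell,\ \sigma+\ell+\beta\},\qquad S-C\le\min\{\tfrac\pi2,\ S-\beta,\ \sigma-\ell\}.$$

So the three terms are at most $e_1$, $e_2$ and $e_3$, respectively.

The order $T<S<C$ reduces to the previous one under $(S,C,T)\mapsto(\frac\pi2-T,\frac\pi2-C,\frac\pi2-S)$. This map preserves (S14), $\ell$, $\kappa$ and each $e_j$. This proves (S17).

*Step 4: conclusion.* Insert (S16) and (S17) into (S15). Since $qp^2\le\min\{p,q\}$,

$$W\ge p(c+\sin\beta)+q\big[c+\sin(\sigma+\beta)-\min\{c,H(\sigma)\}\big].$$

The bracket is nonincreasing for $0\le\sigma\le\delta$, because $H'(\sigma)\ge\cos\sigma\ge\cos(\sigma+\beta)$. For $\delta\le\sigma\le\gamma$ it equals $\sin(\sigma+\beta)$, which increases. By (2), we conclude that

$$W\ge p(c+\sin\beta)+q\sin(\delta+\beta)=c.$$

This contradicts $W\le c'$. ∎

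## 5. Synchronization Assessment for Sparse Networks

### 5.1 Phase Accumulation Along Paths

**Lemma 5 (Extremal paths).** *For $D\ge2$ and $0<c<1$,*

$$\Gamma_D(c)=\max\Big\{\sum_{j=1}^{2D}\arcsin v_j:\ |v_j|\le c,\ \sum_jv_j\le c\Big\}.$$

*The equation $\Gamma_D(c)=\pi/2$ has a unique solution $c_D\in(0,1)$, and $c_D\sim(6\pi/D)^{1/3}$ as $D\to\infty$.*

**Proof.** At a maximizer, the $v_j$ sum to $c$. Strict convexity of $\arcsin$ on $[0,c]$ allows at most one entry in $(0,c)$. Strict concavity on $[-c,0]$ forces all nonpositive entries to have a common value $-y$. Let $m$ be their number, and let $k\ge1$ be the number of entries equal to $c$.

Suppose there is an entry $x\in(0,c)$. Then $(k-1)c+x=my$, so $m\ge1$ and $0<y<c$. Vary $(x,y)$ to $(x+m\tau,y+\tau)$. The first-order condition gives $x=y$, and the second-order condition then gives $m=1$. Thus $k=1$ and $2D=3$, which is impossible.

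Hence $y=(k-1)c/(2D-k)$. The constraint $y\le c$ means $k\le D$. This proves the formula.

Each function in (3) is strictly increasing in $c$, and the one with $k=2$ exceeds $\pi/2$ at $c=1$. So $c_D$ exists and is unique. With $\eta=(k-1)/(2D-k)$, the $k$th function equals

$$c+\tfrac{c^3}6\big[1+(2D-1)\eta(1-\eta)\big]+O(Dc^5),$$

with a nonnegative remainder. The largest admissible value of $\eta(1-\eta)$ tends to $1/4$. This gives the asymptotics. ∎

**Lemma 6 (Propagation of phases).** *Let $d^R\ll n$. Let $u$ be uniformly bounded and vanish outside $O(d^R)$ nodes. Let $\theta$ be a weakly stable equilibrium of $\omega=Lu$, rotated as in Lemma 3.*

*Let $X$ be the random walk from a node $s$, conditioned on an event that depends only on $X_0,\dots,X_l$, where $l\le R$, and has probability bounded away from zero. Suppose that, with probability $1-o(1)$, we have $u_{X_j}=U_j$ for $l\le j\le R+1$. Here the $U_j$ are constants with $|U_j-U_{j+1}|<1$. Then, in probability,*

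$$\theta_{X_l}\to\sum_{j=l}^R\arcsin(U_j-U_{j+1})\pmod{2\pi}.$$

**Proof.** By Lemma 3, for each fixed $\eta>0$ only $O(d^R)$ nodes have $|z_i-1|>\eta$. By (S7), $\theta_{X_{R+1}}\to0$ in probability, modulo $2\pi$.

Suppose that $\theta_{X_{j+1}}\to\phi$ for some $j\ge l$. Given $X_j$, the node $X_{j+1}$ is a uniform neighbor. So (S1) and (S2) at $X_j$ give, in probability,

$$\sin(\theta_{X_j}-\phi)\to U_j-U_{j+1},\qquad\cos(\theta_{X_j}-\phi)\ge-o(1).$$

Thus $\theta_{X_j}\to\phi+\arcsin(U_j-U_{j+1})$. Backward induction completes the proof. ∎

### 5.2 Optimal Constants and Loss of Stability

**Theorem 3 (Constants for sparse networks).** *Let $d=np\ge(1+\varepsilon)\log n$, and fix an integer $D\ge2$. With probability tending to one, the following statements hold.*

1. ***Sufficiency:*** *If $d^D\gg n$, then $c_{\rm coh}(G)\ge c_D-o(1)$.*
2. ***Loss of cohesiveness:*** *If $d^{D-1}\ll n$, then $c_{\rm coh}(G)\le c_D+o(1)$.*
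3. ***Loss of stability:*** *If $d^2\ll n$, some $\omega$ with $\|L^\dagger\omega\|_{\mathcal E,\infty}\le0.983$ has no weakly stable equilibrium. If $d^{3m}\ll n$ for a fixed integer $m\ge4$, the same holds with the bound $(4\pi/m)^{1/3}$.*

**Proof.** *Statement 1):* Suppose $c_{\rm coh}(G)<c<c_D$ along a subsequence. Take the equilibria of Lemma 1, with $\theta_s-\theta_t=\pi/2$ on an edge, and pass to the limit of Section 3.2.

At each node $i$, the numbers $\sin(\theta_i-\theta_j)-(u_i-u_j)$ lie in $[-2,2]$ and have mean zero over the neighbors $j$. For $0<\eta<1$, a fraction at least $\eta/3$ of the neighbors therefore satisfy

$$\sin(\theta_i-\theta_j)\le u_i-u_j+\eta. \tag{S18}$$

With probability at least $(\eta/3)^{D-1}$, the first $D-1$ steps of the walk from $s$ all satisfy (S18). By (S9), one such walk ends at a typical node. The same argument from $t$, with the opposite inequality, gives after reversal a walk of $D-1$ steps from a typical node to $t$ that satisfies (S18).

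Let $\eta\to0$ slowly and pass to a subsequence. The phases of the two typical nodes tend to some $x,y\in\mathcal T$. The $2D-2$ drops of potential along the walks tend to numbers $v_j\in[-c,c]$. Each limiting drop of phase lies in $[-\pi/2,\pi/2]$, so it is at most $\arcsin v_j$.

We have $h(x)-h(y)=\int[\sin(x-w)+\sin(w-y)]\,M(dw)$. Hence some $w\in\operatorname{supp}M$ satisfies

$$\sin(x-w)+\sin(w-y)\le h(x)-h(y).$$

By Lemma 4, $|x-w|$ and $|w-y|$ are at most $\arcsin c$. Add these two sines to the list of the $v_j$. Telescoping and (S10) give

$$\sum_{j=1}^{2D}v_j\le\lim(u_s-u_t)\le c,\qquad\sum_{j=1}^{2D}\arcsin v_j\ge\pi/2.$$

By Lemma 5, this contradicts $c<c_D$.

*Statement 2):* Choose $c\in(c_D,1)$ so close to $c_D$ that $\Gamma_D(c)<\pi$. Let $k$ attain the maximum in (3), and put $y=(k-1)c/(2D-k)$. Define two profiles on $0\le j\le D$ by

$$U_D=0,\qquad U_j-U_{j+1}=\begin{cases}c,&j\ge D-k,\\-y,&j<D-k,\end{cases}\qquad V_j=(D-j)y.$$

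Then $U_0-V_0=c$. We also have

$$|U_j-V_i|\le(i+j+1)c,\qquad|U_j-V_i|\le(D-\min\{i,j\})c. \tag{S19}$$

The first bound is the triangle inequality. For the second, put $b=D-\min\{i,j\}$. Then $U_j-V_i\le U_j\le bc$. If $b\le k$, then $U_j\ge0$ and $V_i\le bc$. If $b>k$, then $U_j-V_i\ge-(2D-k)y=-(k-1)c\ge-bc$.

Take the edge $\{s,t\}$ from (H4) with $R=D-1$. Prescribe the following values:

- $U_j$ at the node $x_j$ of every clean walk $(t,s=x_0,x_1,\dots,x_D)$;
- $V_i$ at the node $x'_i$ of every clean walk $(s,t=x'_0,x'_1,\dots,x'_D)$;
- $0$ at every node at distance at least $D$ from both $s$ and $t$.

We check that values prescribed at distance $\ell$ differ by at most $c\ell$. The case $\ell=0$ shows that the prescription is consistent.

Cleanness gives $\operatorname{dist}(s,x_j)=j$ and $\operatorname{dist}(t,x'_i)=i$. This settles all pairs except $(x_j,x'_i)$. For such a pair assume $i\le j$; the other case is symmetric.

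If $\ell\ge D-i$, use the second bound in (S19). Otherwise, walk from $t$ along $x'_1,\dots,x'_i$ and then along a shortest path to $x_j$. This walk has length at most $R$. By cleanness it must visit $s$, and it can do so only along the shortest path. Hence $\ell=\operatorname{dist}(x'_i,s)+j=i+1+j$, and the first bound in (S19) applies.

Extend the prescribed values by McShane's formula [15],

$$u_v=\min_w\{u_w+c\operatorname{dist}(v,w)\},$$

where $w$ ranges over the prescribed nodes. Then $\|u\|_{\mathcal E,\infty}\le c$. The vector $u$ is bounded and vanishes outside $O(d^R)$ nodes.

Apply Lemma 6 at $s$ and at $t$, with $l=0$. Any sequence of weakly stable equilibria of $\omega=Lu$ satisfies, modulo $2\pi$,

$$\theta_s-\theta_t\to k\arcsin c-(2D-k)\arcsin y=\Gamma_D(c)\in(\pi/2,\pi).$$

So there is no cohesive equilibrium for large $n$. Let $c\downarrow c_D$.

*Statement 3):* Suppose $d^R\ll n$ and $0<c<1$. Take two profiles $U^\pm_1,\dots,U^\pm_{R+1}$ with values in $[0,c]$, such that $U_1^+=U_1^-$ and $U^\pm_{R+1}=0$.

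Take $s$ from (H4), and split its neighbors into two nearly equal halves labeled $+$ and $-$. Give each node at distance $j\in\{1,\dots,R\}$ from $s$ the value $U_j^\pm$, using the label of the first step of a chosen shortest path from $s$. Put $u_s=U_1^++c$, and put $u=0$ elsewhere. Then $\|u\|_{\mathcal E,\infty}=c$.

Suppose $\omega=Lu$ has weakly stable equilibria along a subsequence. On a clean walk, $X_j$ has a unique shortest path from $s$ for $j\le R$, and $X_{R+1}$ is at distance $R+1$ from $s$. So Lemma 6 applies with $l=1$, conditioned on the label of $X_1$. The phases in the two halves concentrate at

$$\phi^\pm=\sum_{j=1}^R\arcsin(U_j^\pm-U_{j+1}^\pm).$$

Equation (S1) at $s$ becomes $c=\frac12\sin(\theta_s-\phi^+)+\frac12\sin(\theta_s-\phi^-)+o(1)$. It requires

$$c\le\Big|\cos\frac{\phi^+-\phi^-}2\Big|. \tag{S20}$$

For $R=2$, take $U^+=(2c/3,c,0)$ and $U^-=(2c/3,c/3,0)$ with $c=0.983$. Then

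$$\phi^+-\phi^-=\arcsin c-3\arcsin(c/3)\in(0.38,0.39).$$

Since $\cos0.19<0.9821$, this violates (S20).

For $R=3m$, let $U^+$ repeat the block $(0,c/2,c)$ and let $U^-$ repeat the block $(0,c,c/2)$. Each block is used $m$ times, followed by a final $0$. Then

$$\phi^\pm=\pm m\big(\arcsin c-2\arcsin(c/2)\big).$$

The expression in parentheses tends to $\pi/6$ as $c\to1$. Since $m\ge4$, we can choose $c<1$ with $\phi^+=\pi/2$, which violates (S20). The power series of $\arcsin$ gives $\phi^+\ge mc^3/8$, so $c\le(4\pi/m)^{1/3}$. ∎

**Remark (Consequences).** If $d=n^{o(1)}$, statement 3) applies for every $m\ge4$, so $c_{\rm stab}(G)\to0$.

If $d^{D-1}\ll n\ll d^D$ with $D\ge13$, then

$$c_D-o(1)\le c_{\rm stab}(G)\le\big(4\pi/\lfloor(D-1)/3\rfloor\big)^{1/3}.$$

By Lemma 5, the ratio of the two constants tends to $2^{1/3}$ as $D\to\infty$.

Finally, if $d^D\gg n$, then (S1) and (S8) show that every $\omega$ with an equilibrium satisfies $\|L^\dagger\omega\|_{\mathcal E,\infty}\le2D+o(1)$. In this regime the linear test is therefore necessary and sufficient up to constant factors, for all frequencies. This was observed numerically for sampled frequencies in [1].
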